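# Learning Moore Machines from Characteristic Samples Is Inherently Sequential, Unless P ⊆ polyL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giantamidis and Tripakis ask that a learner of Moore machines recover its target from every *characteristic sample*, and meet this requirement with a sequential state-merging algorithm. We prove that a learner meeting the requirement can run in polylogarithmic space if and only if every problem in P can, even when the input and output alphabets are binary. In particular, no such learner is in NC unless PSPACE = EXP. The proof is a reduction of quasi-polynomial size from circuit evaluation. The difficulty comes from correct traces that the sample contains but does not need. We give a learner that meets the requirement and uses $O((r+1)\log m)$ space on a characteristic sample of size $m$ with $r$ such traces. Minimal characteristic samples can therefore be learned in logarithmic space.

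## 1 Introduction

Logs of the inputs and outputs of a system are cheap to collect, and turning them into a state machine is a common way to obtain a model of the system. As logs grow, one would like to divide this work among many processors, or to do it with much less memory than the log occupies.

Giantamidis and Tripakis [11] study this task for Moore machines. Their central notion is that of a *characteristic sample*: a set of traces that exercises every transition of the target and separates the destination of that transition from all other states. Their *characteristic sample requirement* (CSR) asks the learner to recover the target from any such set. Their algorithm MooreMI satisfies CSR in polynomial time. It decides one state at a time, and each decision depends on the earlier ones.

In this paper we ask whether a different learner could satisfy CSR without this chain of dependencies. There is reason to expect so. All the evidence is present in a characteristic sample, and any two words can be compared independently of the others. Moreover, the closely related task of minimizing a given automaton has fast parallel algorithms [6]. Nevertheless, under a standard complexity assumption, the answer is no.

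We make the following contributions:

1. We transform a Boolean circuit of size $s$, in space $O(\log^2 s)$, into a characteristic sample of a binary Moore machine whose behavior reveals the value of the circuit (Theorem 1).
2. We deduce that some learner satisfies CSR in polylogarithmic space if and only if all of P has polylogarithmic-space algorithms (Theorem 2). The lower bound covers every learner, whatever it does on other samples. It also covers the classical characteristic samples for deterministic finite automata (DFAs).
3. We give a polynomial-time learner that satisfies CSR and uses $O((r+1)\log m)$ space on a characteristic sample of size $m$ with $r$ surplus traces (Theorem 3). Thus it is the addition of correct data that makes the problem hard.
4. We observe that identification in the limit, which CSR is meant to secure, is possible in logarithmic space over input alphabets with at least two letters (Theorem 4).

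Our reduction has size $s^{O(\log s)}$. We do not prove P-hardness under logarithmic-space reductions.

## 2 Related Work

Automata learners are either *active* or *passive*. In Angluin's active model [2], Balcázar, Díaz, Gavaldà and Watanabe [3] determined the parallel time needed to learn DFAs. Their lower bound limits how quickly queries can acquire information. It does not apply when a sample that determines the target is given in advance.

For passive learning, the classical lower bounds concern arbitrary samples. Finding a smallest consistent DFA is NP-hard [12], and so is approximating one [19], with a tight bound under randomized reductions in [5]. Dumitru, Yoshinaka and Shinohara [9] prove hardness results for traces of Moore machines over binary alphabets. Characteristic samples are the standard way around these results, since they admit polynomial-time learners [12, 18, 8, 11]. Parallel versions of state merging have been proposed [1]. We know of no earlier result that rules out fast parallel learning from characteristic samples.

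State merging resembles the greedy construction of a clique, which is P-complete [7]. That resemblance does not give our result, because a learner satisfying CSR has to agree with state merging only on characteristic samples. The reduction must write down such a sample without knowing which machine it describes. In our construction, this forces a restriction on the fan-out of the circuit being encoded. Other restrictions on fan-out were studied by Mayr and Subramanian [17].

We overcome the restriction by computing on polynomial encodings. Multilinear extensions, processed along one coordinate at a time, come from interactive proofs [16], in particular those with space-bounded verifiers [10, 14]. Spielman [20] uses polynomial encodings for fault-tolerant computation. Our new ingredients are the implementation of one such step under the fan-out restriction (Lemma 3) and the encoding of circuits as characteristic samples (Section 6).

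## 3 Preliminaries

### 3.1 Moore machines and traces

A *Moore machine* $M=(I,O,Q,q_0,\delta,\lambda)$ has total functions $\delta:Q\times I\to Q$ and $\lambda:Q\to O$. We extend $\delta$ to words as $\delta^*$, and write $[x]=\delta^*(q_0,x)$. The sequence of $|w|+1$ outputs produced from $q$ on the word $w$ is $\lambda^*(q,w)$. Two states are *equivalent* if these sequences agree for all $w$, and two machines are equivalent if their initial states are.

A *trace* of $M$ is a pair $(w,\lambda^*(q_0,w))$. A *sample* $S$ is a finite nonempty set of traces of one machine. Its *size* $m$ is the length of the explicit list of these traces. We write $\mathit{Pref}(S)$ for the set of prefixes of its input words. Each $x\in\mathit{Pref}(S)$ has a *label*, namely the output $\lambda([x])$ recorded in $S$. Two words $x,y$ are *apart* if, for some $w$, the words $xw$ and $yw$ lie in $\mathit{Pref}(S)$ and have different labels.

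A *learner* is a deterministic algorithm that receives the alphabets and a sample, and outputs the tables of a Moore machine. It is *consistent* if this machine always reproduces the sample. Our lower bound does not assume consistency.

### 3.2 Space and parallel time

Space is measured on the work tapes, with a read-only input and a write-only output. We write
$$\mathrm{polyL}=\bigcup_c\mathrm{DSPACE}(\log^c n).$$
Uniform circuits of polynomial size and polylogarithmic depth, which define the class NC, can be evaluated in polylogarithmic space [4]. By padding, $\mathrm P\subseteq\mathrm{polyL}$ implies $\mathrm{PSPACE}=\mathrm{EXP}$. We compose space-bounded algorithms in the usual way, by recomputing intermediate bits on demand.

A *NAND program* of size $s$ defines bits $x_0,\dots,x_{s-1}$. Here $x_0=0$, and each later line has the form $x_c=1-x_\alpha x_\beta$ with $\alpha,\beta<c$. The *value* of the program is $x_{s-1}$. Computing it is a form of the circuit value problem, and is P-complete under logarithmic-space reductions [15]. By repeating the last line, we may assume that $s=2^d$ with $d\ge1$.

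## 4 Characteristic samples

### 4.1 Definition and required words

Fix an order on $I$, and order words first by length and then lexicographically. We use the notation of [11], extended to machines that need not be minimal.

- The *shortest prefix* $S_P(q)$ of a reachable state $q$ is the least word $x$ with $[x]=q$. The set $S_P(M)$ of all shortest prefixes is prefix-closed.
- The *nucleus* is $N_L(M)=\{\epsilon\}\cup S_P(M)\,I$. It contains $S_P(M)$.
- For inequivalent states $q,q'$, the *minimum distinguishing suffix* $M_D(q,q')$ is the least $w$ with $\lambda^*(q,w)\ne\lambda^*(q',w)$.

By minimality, the two output sequences on $M_D(q,q')$ differ only in their last symbol, and
$$M_D(q,q')=zw\quad\Longrightarrow\quad w=M_D\big(\delta^*(q,z),\delta^*(q',z)\big).\tag{1}$$

**Definition 1 ([11]).** A set $S$ of traces of a minimal machine $M$ is a *characteristic sample* for $M$ if:

1. $N_L(M)\subseteq\mathit{Pref}(S)$.
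2. For all $u\in S_P(M)$ and $x\in N_L(M)$ with $[u]\ne[x]$, both $uw$ and $xw$ lie in $\mathit{Pref}(S)$, where $w=M_D([u],[x])$.

A learner *satisfies CSR* if, on every characteristic sample for a machine $M$, it outputs a machine equivalent to $M$.

For any machine $M$, let $W(q)$ consist of $\epsilon$ and the words $M_D(q,q')$, where $q'$ ranges over the reachable states inequivalent to $q$. The *required words* are
$$\mathit{Req}(M)=\{xw : x\in N_L(M),\ w\in W([x])\}.$$

**Lemma 1.** *Let $S$ be a set of traces of $M$. If $\mathit{Req}(M)\subseteq\mathit{Pref}(S)$, then $S$ is a characteristic sample for the minimal machine equivalent to $M$. If $M$ is minimal, the converse holds too.*

*Proof.* For minimal $M$, the inclusion restates Definition 1, because $S_P(M)\subseteq N_L(M)$. Minimizing $M$ can only shrink $\mathit{Req}(M)$. Indeed, the shortest prefix of a class of equivalent states is the shortest prefix of one of its members, and $M_D$ depends only on the classes. ∎

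### 4.2 Reduction to binary alphabets

The next lemma lets us use large alphabets in the main construction. Suppose that $I=\{0,1\}^\ell$, ordered lexicographically, and that $O\subseteq\{0,1\}^\ell$, with $\ell\ge1$.

A *block* is a binary word of length $\ell+1$. It is a *letter block* if it begins with $0$, and a *query block* otherwise. For $w\in I^*$, let $\hat w$ be obtained by replacing each letter $x$ with the block $0x$.

**Lemma 2.** *From a characteristic sample $S$ for a minimal machine $M$ over these alphabets, one can compute in logarithmic space a characteristic sample for a minimal machine with binary inputs and outputs. The last output of the latter machine on $\hat w\,1y$ is $1$ if and only if the last output of $M$ on $w$ is $y$.*

*Proof.* Define a machine $M'$ with two sinks, whose outputs are $0$ and $1$, and with states $(q,\gamma)$ for $q\in Q$ and $\gamma\in\{0,1\}^{\le\ell}$. It starts in $(q_0,\epsilon)$. The state $(q,\gamma)$ outputs $1$ exactly when $\gamma=\epsilon$.

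Input bits are appended to $\gamma$ until a block is complete. The block $0x$ leads to $(\delta(q,x),\epsilon)$. The block $1y$ leads to the $1$-sink if $\lambda(q)=y$, and to the $0$-sink otherwise.

Let $S'$ consist of the traces of $M'$ on all words $\hat u\theta$, where $u\in\mathit{Pref}(S)$ and $\theta$ is either one letter block, or a query block followed by two arbitrary blocks. These traces are determined by the label of $u$, so $S'$ is computable in logarithmic space. By Lemma 1 it suffices to show that $\mathit{Req}(M')\subseteq\mathit{Pref}(S')$.

The shortest prefix of $(q,\gamma)$ is $\widehat{S_P(q)}\,\gamma$, and that of each sink is a single query block. Hence a nucleus word of $M'$ is either $\hat u\gamma$ with $u\in S_P(M)$ and $|\gamma|\le\ell+1$, or a query block followed by one bit. Since $N_L(M)\subseteq\mathit{Pref}(S)$, every extension of such a word by at most $\ell+1$ bits lies in $\mathit{Pref}(S')$.

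Call a state *ordinary* if it is $(q,\gamma)$ and $\gamma$ does not begin with $1$. Two inequivalent states are distinguished within $\ell+1$ bits in each of the following cases.

- Neither is ordinary. Then both reach a sink within $\ell$ bits.
- Exactly one is ordinary. On $0^{\ell+1}$ it outputs a $1$ followed by a $0$, which the other never does.
- Both are ordinary, with different values of $|\gamma|$. On $0^\ell$ they first output $1$ at different times.

There remain two ordinary states with the same $|\gamma|$, one of them reached by a nucleus word $x$. Their minimum distinguishing suffix first completes the current block by some word $\eta$, which is empty if $\gamma=\epsilon$. This leads to states $(q,\epsilon)$ and $(q',\epsilon)$, where $x\eta=\hat u$ for some $u\in N_L(M)$ with $[u]=q$.

From there, a difference can appear only at the end of a query block. By minimality, the rest of the suffix is $\hat w\,1y$ with $w=M_D(q,q')$. Since $uw\in\mathit{Pref}(S)$, the word $x\eta\hat w\,1y$ lies in $\mathit{Pref}(S')$. ∎

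## 5 Exclusive circuits

### 5.1 Definition and basic operations

We shall represent each gate of a circuit by a group of words in a sample. When a gate is off, its words still have to lead somewhere in the target machine. They will lead to states belonging to a predecessor that is on. One gate may host all of its successors in this way, so the sample cannot separate their groups. Yet Definition 1 would require such a separation if two of these successors were on. This motivates the following restriction.

**Definition 2.** A *NOR circuit* has gates in nonempty layers $0,\dots,T$, and each wire goes from one layer to the next. A gate is *on* if none of its predecessors is on, and *off* otherwise. The circuit is *exclusive* if no gate has two successors that are on.

A *cell* is a set of gates in one layer, indexed by a finite set, of which exactly one is on. The cell *holds* the index of that gate.

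Given a cell holding $x\in X$ and a function $F:X\to Y$, we can build a cell holding $F(x)$ in the next layer. The predecessors of its gate $y$ are the old gates $x'$ with $F(x')\ne y$. We call this operation a *map*. All successors of an old gate lie in one cell, so maps respect exclusivity as long as each cell is used only once.

Combining cells is more costly. Two cells can be turned into one that holds the pair of their values, but this halves the number of cells. A long computation would then need exponentially many. The next lemma avoids this loss when the values lie on a line.

**Lemma 3.** *Let $\mathbb F$ be a field with $p\ge3$ elements, and let $\Phi$ be the set of affine maps $\mathbb F\to\mathbb F^3$. Suppose that cells $Z_z$, for $z\in\mathbb F$, lie in one layer and hold the values $\phi^*(z)$ of some $\phi^*\in\Phi$. There are two further layers, whose wiring does not depend on $\phi^*$, that respect exclusivity and end in $p-2$ cells holding $\phi^*$.*

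*Proof.* In the first layer, copy each $Z_z$ with $z\ne0,1$ to a cell $Z'_z$ by the identity map. Also build a *spare* cell indexed by $\Phi$. The predecessors of its gate $\psi$ are the gates of $Z_0$ other than $\psi(0)$ and the gates of $Z_1$ other than $\psi(1)$. Two values determine an affine map, so the spare cell holds $\phi^*$.

The second layer has a gate $(z,\phi)$ for every $z\ne0,1$ and $\phi\in\Phi$. Its predecessors are:

- the gates of $Z'_z$ other than $\phi(z)$;
- the spare gates $\psi\ne\phi$ with $\psi(z)=\phi(z)$.

If $\phi=\phi^*$, none of these is on. If $\phi(z)\ne\phi^*(z)$, a predecessor of the first kind is on. If $\phi\ne\phi^*$ but $\phi(z)=\phi^*(z)$, the spare gate $\phi^*$ is a predecessor. Thus, for each $z\ne0,1$, the gates $(z,\phi)$ form a cell holding $\phi^*$.

The successors of a gate outside the spare cell lie in a single cell. The successors of a spare gate $\psi$ that are on are the gates $(z,\phi^*)$ with $\psi\ne\phi^*$ and $\psi(z)=\phi^*(z)$. Distinct affine maps agree in at most one point, so there is at most one such gate. ∎

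### 5.2 Simulation of arbitrary circuits

**Lemma 4.** *From a NAND program of size $s$ one can compute, in space $O(\log^2s)$, an exclusive NOR circuit with $s^{O(\log s)}$ gates and a gate in its last layer that is on exactly when the program has value $1$.*

*Proof.* Write $s=2^d$ and identify line numbers with elements of $\{0,1\}^d$. Put $\mu_0=sd+1$, choose a prime $p$ with $2\mu_0\le p\le4\mu_0$, and let $\mathbb F=\mathbb F_p$. For $z\in\mathbb F^d$ define
$$\chi_c(z)=\prod_{j:\,c_j=1}z_j\prod_{j:\,c_j=0}(1-z_j),\qquad f_c(z)=\sum_{c'\le c}x_{c'}\,\chi_{c'}(z).$$
Then $f_c$ is affine in each coordinate, and $f_c(c')=x_{c'}$ for $c'\le c$.

A layer *stores* a function $V$ on $\mathbb F^d$ *with multiplicity* $\mu$ if it contains, for each $z$, its own $\mu$ cells holding $V(z)$. Layer $0$ stores $f_0=0$ with multiplicity $\mu_0$, in cells of one gate each.

Suppose that $f_{c-1}$ is stored and that the next line is $x_c=1-x_\alpha x_\beta$. Write $f=f_{c-1}$. For $0\le j\le d$, let
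$$V_j(z)=\Big(f(z),\ f(\alpha_1,\dots,\alpha_j,z_{j+1},\dots,z_d),\ f(\beta_1,\dots,\beta_j,z_{j+1},\dots,z_d)\Big).$$
A layer of maps stores $V_0=(f,f,f)$ with unchanged multiplicity.

We next pass from $V_{j-1}$, with multiplicity $\mu\le\mu_0$, to $V_j$. Partition $\mathbb F^d$ into lines parallel to the $j$-th axis. On each line, $V_{j-1}$ is an affine map $\phi^*:\mathbb F\to\mathbb F^3$ of $z_j$. This map determines $V_j$ on the same line, since
$$V_j(z)=\big(\phi^*_1(z_j),\ \phi^*_2(\alpha_j),\ \phi^*_3(\beta_j)\big).$$

Apply Lemma 3 to each of the $\mu$ copies of the line. This gives $\mu(p-2)$ cells holding $\phi^*$. Since $p\ge2\mu$, we have $\mu(p-2)\ge(\mu-1)p$. Assign $\mu-1$ of these cells to each point $z$ of the line, and map them to $V_j(z)$. Now $V_j$ is stored with multiplicity $\mu-1$.

After $d$ such rounds we have $V_d(z)=(f(z),x_\alpha,x_\beta)$. One more layer of maps stores
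$$f_c(z)=f(z)+(1-x_\alpha x_\beta)\chi_c(z).$$
The whole program reduces the multiplicity by $(s-1)d<\mu_0$. So the last layer has a cell holding $f_{s-1}(1,\dots,1)=x_{s-1}$, and we designate its gate $1$.

Every cell is used in at most one operation, so the circuit is exclusive. It has $O(sd)$ layers, each with at most $\mu_0p^d$ cells of at most $p^6$ gates. A gate is named by its layer, its role in the operation, a point of $\mathbb F^d$, a copy number and an index. These names have $O(\log^2s)$ bits. The wires are determined from the names and the program text by arithmetic in the same space. ∎

## 6 Hardness of the characteristic sample requirement

Fix an exclusive NOR circuit $C$ with $N$ gates in layers $0,\dots,T$. Let $t(v)$ be the layer of gate $v$, and let $v_1,\dots,v_{k(v)}$ be its predecessors. We define a machine $M_C$ that depends on which gates are on. We then write down a characteristic sample for it without evaluating any gate.

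### 6.1 The machine

A run of $M_C$ selects a gate $v$ and passes one checkpoint for each predecessor of $v$. It carries a hidden *owner*, initially $v$. At the first predecessor that is on, that predecessor becomes the owner. The owner can be observed only by asking whether it holds a given key.

**Keys.** The keys of a gate $v$ are the gates in
$$K(v)=\{v\}\ \cup\ \{\text{successors of }v\}\ \cup\ \{i:t(i)\ge t(v)+2\}.$$
Two properties are immediate:

- **(K1)** The only $i\in K(v)$ with $t(i)\le t(v)$ is $v$ itself.
- **(K2)** If $u$ is a predecessor of $v$, then $K(v)\subseteq K(u)$.

**Positions.** There are *hubs* $h_0,\dots,h_T$, and *checkpoints* $(v,j)$ for $1\le j\le k(v)$. Their levels are $\mathrm{lev}(h_t)=t$ and $\mathrm{lev}(v,j)=t(v)-1$. The *route* of $v$ is the sequence
$$(v,1),\ \dots,\ (v,k(v)),\ h_{t(v)}.$$
A *legal move* goes from a checkpoint to the next position on its route, or from $h_t$ to any position of level at least $t$. Legal moves never decrease the level.

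For a position $\pi$, let $A(\pi)$ be the set of gates in layers at most $\mathrm{lev}(\pi)$, with $v_j$ removed if $\pi=(v,j)$. The keys that owner $g$ can use at $\pi$ are
$$B(g,\pi)=K(g)\cap A(\pi).$$

**States and outputs.** Put $D=N+2$. The machine has:

- *delay states* $b_0,\dots,b_{DT}$, each with an output of its own, where $b_0$ is initial;
- *timer states* $c_0,\dots,c_{2T}$ and a sink $\bot$, where $c_0$ outputs $1$ and the others output $0$;
- *main states* $(g,\pi,e)$, with output $\pi$, where the owner $g$ is a gate, $\pi$ is a position, and the *memory* $e$ lies in $B(g,\pi)\cup\{-\}$.

**Transitions.** The input letters are $a$, which is the least letter, and those appearing in the table below. We add unused letters so that $|I|$ is a power of two and at least $|O|$. Define
$$\mathrm{enter}(g,\pi)=\begin{cases}(g_j,\pi,-)&\text{if }\pi=(g,j)\text{ and }g_j\text{ is on},\\(g,\pi,-)&\text{otherwise.}\end{cases}$$
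We call the first case a *hand-over*. It is the only place where gate values enter the definition.

| State | Letter | Next state |
|---|---|---|
| $b_j$, $j<DT$ | $a$ | $b_{j+1}$ |
| $b_0$ | $\mathsf{wait}_j$, $0\le j\le 2T$ | $c_j$ |
| $c_j$, $j\ge1$ | any | $c_{j-1}$ |
| $b_{Dt(v)}$ | $\mathsf{start}_v$ | $\mathrm{enter}(v,\pi)$, with $\pi$ first on the route of $v$ |
| $(g,\pi,e)$ | $\mathsf{go}_{\pi'}$ | $\mathrm{enter}(g,\pi')$, if the move is legal |
| $(g,\pi,e)$ | $\mathsf{set}_i$, $i$ a gate | $(g,\pi,i)$ if $i\in B(g,\pi)$, and $(g,\pi,-)$ otherwise |
| $(g,\pi,e)$ | $\mathsf{test}_i$, $i$ a gate | $c_{2t(i)}$, if $e=i$ |

All remaining transitions lead to $\bot$. Let $\rho_v$ be the word $a^{Dt(v)}\,\mathsf{start}_v$ followed by the $k(v)$ $\mathsf{go}$ letters that walk the route of $v$.

### 6.2 The sample

A word has the *probe* $(v,\pi,i)$ if it has a prefix $y\,\mathsf{set}_i\,\mathsf{test}_i$, where $y$ leads through $\mathsf{start}_v$ to a main state at position $\pi$. A $\mathsf{test}$ letter leaves the main states for good, so a word has at most one probe.

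The positions visited by a word do not depend on gate values. Its outputs depend on them only through the truth of $i\in B(g,\pi)$, where $g$ is the owner at its probe. This owner belongs to
$$G(v,\pi)=\begin{cases}\{v,v_1,\dots,v_j\}&\text{if }\pi=(v,j),\\ \{v,v_1,\dots,v_{k(v)}\}&\text{otherwise.}\end{cases}$$

A probe $(v,\pi,i)$ is *safe* if the statement $i\in B(g,\pi)$ has the same truth value for all $g\in G(v,\pi)$. A word is *safe* if it has no probe or a safe one. By (K2),
$$i\in B(v,\pi)\quad\Longrightarrow\quad(v,\pi,i)\text{ is safe.}\tag{2}$$

Let $S_C$ consist of the traces of $M_C$ on all safe words of the form
$$y\,z\,a^j,\qquad y\text{ a prefix of some }\rho_v,\quad |z|\le5,\quad 0\le j\le2T.\tag{3}$$

There are polynomially many such words in $N$, and they have polynomial length. Safety can be checked from the wiring of $C$. The outputs on a safe word can be computed by simulating $M_C$ with all hand-overs omitted. Hence $S_C$ is computable from $C$ in logarithmic space.

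### 6.3 Properties of the construction

We must show that discarding the unsafe words has removed nothing that Definition 1 requires. We first determine the shortest prefixes and the minimum distinguishing suffixes.

**Lemma 5.** *Every reachable main state $(g,\pi,e)$ is of one of two types:*

- *(I) $g$ is on and $\mathrm{lev}(\pi)\ge t(g)$;*
- *(II) $\pi=(g,j)$ and $g_1,\dots,g_j$ are off.*

*No hand-over occurs after a state of type (I). The shortest prefix of $(g,\pi,e)$ is a prefix of $\rho_g$, followed by at most one $\mathsf{go}$ letter, and then by $\mathsf{set}_e$ if $e\ne-$. It involves no hand-over.*

*Proof.* A run that selects $v$ stays in states of type (II) until one of two things happens. It may meet a predecessor that is on, and hand over to it at level $t(v)-1$. Or it may reach $h_{t(v)}$ with all predecessors off, in which case $v$ is on. Either way it enters a state of type (I). From then on the level is at least the layer of the owner, so the run cannot visit a checkpoint on the owner's route.

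A state of type (II) can be reached only by selecting $g$ and walking its route, which gives the claimed shortest prefix.

For type (I), the state $(g,\pi,-)$ is reached by $\rho_g$ if $\pi=h_{t(g)}$, and by $\rho_g\,\mathsf{go}_\pi$ otherwise. This is the unique shortest word that selects $g$ and reaches $\pi$. Its length is at most $Dt(g)+N+2=D(t(g)+1)$. A word with a hand-over to $g$ selects a gate in layer $t(g)+1$, and is longer.

For either type, obtaining memory $e\ne-$ takes exactly one further letter, $\mathsf{set}_e$. ∎

**Lemma 6.** *Let $q=(g,\pi,e)$ and $q'=(g',\pi,e')$ be reachable and inequivalent. Then, for some $i\in A(\pi)$,*
$$M_D(q,q')\in\{\mathsf{test}_i\,a^{2t(i)},\ \ \mathsf{set}_i\,\mathsf{test}_i\,a^{2t(i)}\}.$$
*Moreover, either $i\in B(g,\pi)$, or $i$ is on and $t(i)\le t(g)$.*

*Proof.* On any word, the runs from $q$ and $q'$ visit the same positions and leave the main states together. Their outputs differ only if they leave on a letter $\mathsf{test}_i$ while exactly one has memory $i$. The first difference then appears $2t(i)$ letters later. Therefore
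$$M_D(q,q')=w'\,\mathsf{test}_i\,a^{2t(i)}$$
for some gate $i$, where $w'$ is empty or ends in $\mathsf{set}_i$.

If $g=g'$, any letter other than a $\mathsf{test}$ letter sends $q$ and $q'$ to the same state. So $w'$ is empty and $i\in\{e,e'\}$. This gives $i\in B(g,\pi)$, as required.

Now let $g\ne g'$. Call an owner *blank* if it has no usable key at $\pi$. By Lemma 5 and (K1), the owner of a reachable state at $\pi$ is blank exactly when $\pi$ is a checkpoint $(v,j)$ and the owner is $v$ or $v_j$. Owner $v$ requires $v_j$ to be off, and owner $v_j$ requires it to be on. Hence at most one of $g,g'$ is blank. A non-blank owner $f$ is on and satisfies $f\in B(f,\pi)$.

Choose a non-blank $f\in\{g,g'\}$ in the lowest layer, and let $\tau=t(f)$. Then $\tau\le\mathrm{lev}(\pi)$. The other owner cannot use the key $f$, either because it is blank or by (K1). So $\mathsf{set}_f\,\mathsf{test}_f\,a^{2\tau}$ distinguishes $q$ from $q'$, and
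$$|w'|+1+2t(i)\le2\tau+2.\tag{4}$$

Every owner that occurs on a run from $q$ or $q'$ lies in a layer at least $\tau$. Indeed, a non-blank owner never changes. A run starting with a blank owner at $(v,j)$ can only have $v$ or a predecessor of $v$ as its owner, and these lie in layers at least $\mathrm{lev}(\pi)$. In particular, $t(g)\ge\tau$.

Since $i$ is a key of one of these owners, (K1) gives $t(i)\ge\tau$. By (4), $t(i)=\tau$ and $|w'|\le1$. Thus the suffix has the stated form, and $i\in B(g,\pi)\cup B(g',\pi)\subseteq A(\pi)$.

Finally, $i$ is a key of a non-blank owner whose layer is at least $\tau=t(i)$. By (K1), $i$ is that owner. So $i$ is on, and $t(i)=\tau\le t(g)$. ∎

**Lemma 7.** *$S_C$ is a characteristic sample for the minimal machine equivalent to $M_C$.*

*Proof.* By Lemma 1 it suffices to show that $xw$ is safe and of the form (3), for every $x\in N_L(M_C)$ and $w\in W([x])$.

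*Form.* The shortest prefix of $b_j$ is $a^j$. Those of the timer states and the sink are single letters. Together with Lemma 5, this shows that $x$ is a prefix of some $\rho_v$ followed by at most three letters.

States with different outputs are distinguished by $\epsilon$. Among the timer states and the sink, minimum distinguishing suffixes are words $a^j$ with $j\le2T$. Lemma 6 covers all other pairs. Hence $xw$ has the form (3).

*Safety of $x$.* If $x$ has a probe $(v,\pi,i)$, then Lemma 5 shows that $x$ is the shortest prefix of the state $(v,\pi,i)$ followed by $\mathsf{test}_i$. So $i\in B(v,\pi)$, and (2) applies. This settles the case $w=\epsilon$. It also settles the case where $[x]$ is a timer state or the sink, since $w$ then adds no probe.

*Safety of $xw$.* In the remaining case, $[x]=(g,\pi,e)$ and $w$ is given by Lemma 6, with key $i\in A(\pi)$. Let $v$ be the gate selected by $x$. The only probe that $xw$ can have is $(v,\pi,i)$. By (2) we may assume that $i\notin B(v,\pi)$. We must then show that $i\notin K(u)$ for every predecessor $u$ of $v$ in $G(v,\pi)$.

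Shortest prefixes involve no hand-over, so $x$ can have one only at its last letter. Thus either $g=v$, or $\pi=(v,j)$ and $g=v_j$, in which case $B(g,\pi)$ is empty. In both cases $i\notin B(g,\pi)$. Lemma 6 therefore tells us that $i$ is on and $t(i)\le t(g)$.

Suppose first that $\pi=(v,j)$. There was no earlier hand-over, so $v_1,\dots,v_{j-1}$ are off, and $i$ is none of them. Since $i\in A(\pi)$, we also have $i\ne v_j$ and $t(i)\le t(v)-1$. By (K1), $i$ is not a key of any of $v_1,\dots,v_j$.

Suppose instead that $\pi$ is not a checkpoint on the route of $v$. Then $g=v$, the gate $v$ is on, and $t(i)\le t(v)$. Also $i\ne v$, because $i\in A(\pi)\setminus B(v,\pi)$. If $i\in K(u)$ for a predecessor $u$ of $v$, then $i$ is $u$ or a successor of $u$. The first is impossible, because $u$ is off. The second would give $u$ two successors that are on, namely $i$ and $v$, contrary to exclusivity. ∎

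### 6.4 The lower bound

**Theorem 1 (Reduction).** *From a NAND program of size $s$ one can compute, in space $O(\log^2s)$, a sample $S$ and a word $w$, both of size $s^{O(\log s)}$, such that:*

1. *$S$ is a characteristic sample for a minimal Moore machine with $I=O=\{0,1\}$;*
2. *the last output of this machine on $w$ is the value of the program.*

*Proof.* Take the circuit of Lemma 4, with designated gate $u$. Add a new last layer containing one gate $v$, whose only predecessor is $u$. The resulting circuit $C$ is exclusive.

After $\rho_v$, the machine $M_C$ is at the last hub. Its owner is $u$ if $u$ is on, and $v$ otherwise. Since $u\in K(u)\setminus K(v)$, the last output on
$$\rho_v\,\mathsf{set}_u\,\mathsf{test}_u\,a^{2t(u)}$$
is $1$ exactly when $u$ is on.

Lemma 7 supplies a characteristic sample, and Lemma 2 converts the sample and the word to binary alphabets. Both steps take space logarithmic in the size of $C$, which is $O(\log^2s)$. ∎

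**Theorem 2 (Cost of the characteristic sample requirement).** *Let $\sigma(m)\ge\log m$ be nondecreasing. If a learner satisfies CSR over binary alphabets in space $\sigma(m)$, then NAND programs of size $s$ can be evaluated in space $O(\sigma(s^{O(\log s)}))$.*

*Furthermore, some learner satisfies CSR over binary alphabets in polylogarithmic space if and only if $\mathrm P\subseteq\mathrm{polyL}$. In particular, no learner in NC satisfies CSR unless $\mathrm{PSPACE}=\mathrm{EXP}$.*

*Proof.* Run the learner on the sample of Theorem 1, of size $m=s^{O(\log s)}$, and simulate the resulting machine on $w$. By CSR, the last output is the value of the program. The learner halts in space $\sigma(m)$, so its output has length $2^{O(\sigma(m))}$. The composition therefore takes space $O(\sigma(m)+\log^2s)$.

For polylogarithmic $\sigma$, this puts a P-complete problem in polyL. Conversely, MooreMI satisfies CSR in polynomial time [11], as does the learner of Theorem 3 below. If $\mathrm P\subseteq\mathrm{polyL}$, each bit of its output can be computed in polylogarithmic space. The last assertion follows from Section 3.2. ∎

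For example, a learner satisfying CSR in space $2^{o(\sqrt{\log m})}$ would allow all circuits of size $s$ to be evaluated in space $s^{o(1)}$.

The lower bound also applies to DFA learning under the conditions of Oncina and García [18]. These require each shortest prefix to be separated from each inequivalent nucleus word. They also require each nucleus word that has an accepted extension to have one in the sample, namely the word itself if it is accepted. The labeled prefixes of our samples meet both conditions. For the second, the binary machine has a reachable $0$-sink, and the minimum suffix distinguishing a state from this sink is the least word accepted from that state.

## 7 Learning in small space

We now identify two limits of the lower bound. Both learners below first select a set $U\subseteq\mathit{Pref}(S)$ containing $\epsilon$, and then *assemble* a machine from it.

The assembled machine has states $U$, initial state $\epsilon$, and the labels as outputs. Its transition from $u$ on a letter $a$ leads to the least word of $U$ that is not apart from $ua$. If some $ua$ is missing from $\mathit{Pref}(S)$, some transition has no destination, or the machine contradicts the sample, the learner instead returns the prefix tree completed with self-loops, as the PTAP algorithm of [11] does. Both learners are therefore consistent.

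Words are stored as pointers into $S$. Given a membership test for $U$, assembly takes $O(\log m)$ additional space. If $S$ is characteristic for $M$ and $U=S_P(M)$, Definition 1 shows that the result is isomorphic to $M$.

### 7.1 Samples with few surplus traces

Let $S$ be a characteristic sample for a minimal machine $M$. A trace of $S$ is *surplus* if its input word is not a prefix of any word in $\mathit{Req}(M)$. The minimal characteristic samples considered in [11] have no surplus traces.

Call $x\in\mathit{Pref}(S)$ *dominated* if there is a word $y<x$ such that, whenever $xw\in\mathit{Pref}(S)$, the word $yw$ also lies in $\mathit{Pref}(S)$ and has the same label. This can be tested in logarithmic space. Call the words of $N_L(M)\setminus S_P(M)$ *frontier words*.

**Lemma 8.** *No shortest prefix is dominated. Every frontier word that is not a prefix of the input word of a surplus trace is dominated.*

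*Proof.* Let $x\in S_P(M)$ and $y<x$. Then $[y]\ne[x]$. For $w=M_D([x],[y])$ we have $xw\in\mathit{Pref}(S)$ and $\lambda([xw])\ne\lambda([yw])$. So $y$ does not dominate $x$.

Now let $x$ be a frontier word as in the statement, and put $y=S_P([x])$, so that $y<x$. Any $xw\in\mathit{Pref}(S)$ is a prefix of some $x'w'$ with $x'\in N_L(M)$ and $w'\in W([x'])$. Proper prefixes of nucleus words are shortest prefixes, so $x$ is not a proper prefix of $x'$.

Hence $x=x'z$ and $w'=zw''$, where $w$ is a prefix of $w''$. By (1), $w''\in W([x])=W([y])$. Thus $yw''$ is required, and $yw\in\mathit{Pref}(S)$. Its label equals that of $xw$, because $[x]=[y]$. ∎

**Theorem 3 (Few surplus traces).** *There is a consistent polynomial-time learner that satisfies CSR and uses $O((r+1)\log m)$ space on every characteristic sample of size $m$ with at most $r$ surplus traces.*

*Proof.* The learner keeps a list $X$, initially empty. Let $U(X)$ consist of the words in $\mathit{Pref}(S)$ that have no prefix, proper or not, which is dominated or lies in $X$. As long as some word of $U(X)$ fails to be apart from a smaller word of $U(X)$, the learner adds the least such word to $X$. It then assembles a machine from $U(X)$.

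Each iteration adds a new word to $X$, so the running time is polynomial on every input. The space used is $O((|X|+1)\log m)$.

Suppose that $S$ is characteristic for $M$. We claim that only undominated frontier words enter $X$. While this holds, Lemma 8 gives $S_P(M)\subseteq U(X)$. If equality holds, the loop stops, because the shortest prefixes are pairwise apart.

Otherwise, let $x$ be the least word of $U(X)\setminus S_P(M)$. Its longest proper prefix is a smaller word of $U(X)$, so $x$ is a frontier word. It is not apart from the smaller word $S_P([x])$. All words of $U(X)$ below $x$ are shortest prefixes, and hence pairwise apart. So the learner selects $x$, which proves the claim.

The loop therefore ends with $U(X)=S_P(M)$. By Lemma 8, each word of $X$ lies on a surplus trace. No frontier word is a proper prefix of another, so each trace accounts for at most one of them. Thus $|X|\le r$. ∎

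### 7.2 Identification in the limit

CSR is used in [11] to obtain *identification in the limit*: when all traces of the target are enumerated, the learner must be correct from some point on. That goal alone is not subject to our lower bound. The reason is a coding device familiar from the study of teaching and characteristic sets [13, 8].

**Theorem 4 (Identification in the limit).** *Let $|I|\ge2$. There is a consistent logarithmic-space learner with the following property. For every minimal machine $M$ there is a word $w_M$ of length $O(|Q|^2\log|I|)$ such that the learner recovers $M$ from every characteristic sample $S$ for $M$ with $w_M\in\mathit{Pref}(S)$. In particular, it identifies Moore machines in the limit.*

*Proof.* Let $w_M$ encode the list $S_P(M)$, using a fixed-length code over two input letters for the symbols and separators. The learner tries each word of $\mathit{Pref}(S)$ as the code of a set $U$, and tests whether:

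- $U$ contains $\epsilon$ and is prefix-closed;
- $UI\subseteq\mathit{Pref}(S)$;
- a word of $UI$ lies in $U$ exactly when it is apart from all smaller words of $U$.

It assembles a machine from the first set that passes, and returns the completed prefix tree if none does. All of this takes logarithmic space.

On a characteristic sample, $S_P(M)$ passes. Suppose that a different set $U$ also passes, and let $x$ be the least word in the symmetric difference. The longest proper prefix of $x$ lies in both sets, and the sets agree below $x$. The third test then gives the same verdict on $x$ for both sets, a contradiction.

Finally, any enumeration of all traces of $M$ eventually covers $\mathit{Req}(M)\cup\{w_M\}$. ∎

## 8 Conclusion & Future Work

We showed that the characteristic sample requirement can be met in polylogarithmic space exactly when $\mathrm P\subseteq\mathrm{polyL}$. Unless this inclusion holds, no replacement for MooreMI can keep its guarantee and run in NC. Minimal characteristic samples can be learned in logarithmic space, so the cost lies in tolerating arbitrary additional traces.

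Three questions remain open:

1. Can the reduction be carried out in logarithmic space? Lemma 4 is its only step of superpolynomial size, so it would suffice to show that evaluating exclusive NOR circuits is P-hard.
2. Can the linear dependence on the number of surplus traces in Theorem 3 be reduced?
3. Does the lower bound persist if every nucleus word must be followed by the minimum distinguishing suffixes of all pairs of states?
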